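# Hypothesis Testing in Sparse Mixtures of Regressions: The Exact Price of Model Selection Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparse mixture of linear regressions, one wants to know whether a covariate acts in at least one component, and whether it acts in all of them. We determine how large its effect must be for these questions to be answerable. The active covariates, the error distributions and the covariance matrix of the Gaussian design are unknown, and the components need not be separated. With $n$ observations and at most $s$ active covariates among $d$, the minimax separation rate for the first question is $n^{-1/4}+(s\log d/n)^{3/4}$. For the second it is $n^{-1/(4K)}+(s\log d/n)^{3/4}$, where $K$ is the unknown number of components. One data splitting procedure attains both rates for every $K$ and controls the family-wise error rate in finite samples. It also attains the faster rate of linear regression when the mixture is well conditioned. Under the partite planted clique conjecture, the best exponent available in polynomial time for the first question is $1/2$ rather than $3/4$.

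KEY WORDS: Computational barrier, Data splitting, Family-wise error rate, Minimax separation rate, Unknown mixture order.

## 1 INTRODUCTION

Finite mixture of regression (FMR) models describe populations whose hidden subgroups respond differently to the same covariates. With many covariates they are usually fitted under a sparsity assumption (Khalili and Chen, 2007; Städler et al., 2010). Any subsequent claim of significance must then allow for the fact that the active covariates were not known.

Khalili and Vidyashankar (2018) developed tests for this purpose and distinguished two questions about a covariate. The *local* question asks whether it has an effect in some component, and the *global* question asks whether it has an effect in every component. In a clinical study, for instance, a marker that matters for some patients is a different finding from one that matters for all. Their guarantees are asymptotic and assume a fixed dimension $d$, a known order $K$ and a consistent model selector. They left growing dimension, unknown order and feasible computation as open problems.

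Existing high-dimensional tests for FMRs apply to well-separated mixtures. Wang et al. (2015) treat two symmetric components. Zhang et al. (2020) treat two general components with an unknown design covariance, assuming separation, a good initial estimate and an $\ell_1$ bound on the precision matrix. Khalili et al. (2026) prove selection consistency for an overspecified order, with $d$ fixed and a minimum signal strength. These results do not say what can be tested without such conditions, which cannot be checked from the data.

For a single linear regression the answer follows from Cai and Guo (2017). This paper gives the answer for mixtures. Let $s$ bound the number of active covariates, and put
$$\varepsilon=\sqrt{s\log d/n}.$$
The smallest detectable effects have the following orders.

| Problem | Separation rate |
|---|---|
| Linear regression (Cai and Guo, 2017) | $n^{-1/2}+\varepsilon^{2}$ |
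| Local test, any $K\ge2$ | $n^{-1/4}+\varepsilon^{3/2}$ |
| Global test, $K$ known | $n^{-1/(4K-2)}+\varepsilon^{3/2}$ |
| Global test, $K$ unknown | $n^{-1/(4K)}+\varepsilon^{3/2}$ |
| Local test in polynomial time (conditional, up to $n^{o(1)}$) | $n^{-1/4}+\varepsilon$ |

The first term of each rate is present even with one covariate. Exponents of this kind are familiar from Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020). The second term is the price of model selection uncertainty, and its value for mixtures appears to be new. For the local test it is negligible precisely when $s\log d=o(n^{2/3})$.

Our contributions are as follows.

1. We construct tests and confidence sets that are valid in finite samples for any number of components. They need no separation, minimum signal, initial estimate or sparsity of the precision matrix (Theorem 1).
2. We prove matching lower bounds, and we locate the transition between the rate for mixtures and the rate for linear regression (Theorem 2).
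3. We show that testing a single coefficient has a statistical–computational gap, which it does not have in linear regression (Theorem 3).

Several ingredients come from earlier work. We use the balancing weights of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Balancing estimated directions more tightly is related to the hybrid orthogonalization of Li et al. (2021). Moment methods for random slopes go back to Beran and Hall (1992), and Doss et al. (2023) combine subspace estimation with moment matching for location mixtures. Eftekhari et al. (2021) use Hermite polynomials for debiasing in single-index models. Huang and Janson (2020) condition on the sample covariance to construct knockoffs.

On the computational side, Fan et al. (2018) and Brennan and Bresler (2020) give barriers for detecting any signal at all in a sparse mixture of regressions. Xie and Huang (2026) give barriers for general linear functionals in linear regression.

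Section 2 sets up the testing problems. Section 3 presents the procedure and its optimality, Section 4 concerns computation, and Section 5 concludes. Appendix A lists the regularity conditions and the cited tools, and Appendix B contains the proofs.

## 2 DEFINITIONS, NOTATIONS AND TERMINOLOGY

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. For convenience, $n$ is a multiple of four.

**Definition 1** *The pair $(X,Y)$ follows a mixture of linear regressions if*
$$Y=X^\top b+\zeta,\qquad (b,\zeta)\text{ independent of }X.$$
*It follows an* FMR *model of order $K$ if $b$ takes the values $\beta_1,\dots,\beta_K$ with positive probabilities $\pi_1,\dots,\pi_K$.*

The variable $\zeta$ contains the intercept and the error, and it may depend on $b$. The Gaussian FMR with component-specific intercepts and variances is therefore a special case.

Let $\mathcal P_K$ be the class of models of order at most $K$ that satisfy (RC1)–(RC3) of Appendix A. In these models $X\sim N(0,\Sigma)$, at most $s$ covariates are active in the mixture, and all scales are bounded by a constant $M$. The class $\mathcal P_\infty$ places no restriction on the number of values of $b$.

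Component labels lose their meaning when components may coincide. We therefore state hypotheses in terms of $G_l$, the distribution of the $l$th coordinate of $b$. We also write $B=E(bb^\top)$.

**Definition 2** *Fix $\pi_*\in(0,1)$. The local and global null hypotheses for covariate $l$ are*
$$H_l^{\rm loc}:G_l(\{0\})=1,\qquad H_l^{\rm glo}:G_l(\{0\})\ge\pi_*.$$
*The corresponding effect sizes are $\rho_l^{\rm loc}=B_{ll}^{1/2}$ and $\rho_l^{\rm glo}=\min_j|\beta_{jl}|$.*

If all $\pi_j\ge\pi_*$, then $H_l^{\rm glo}$ says that $\beta_{jl}=0$ for some $j$. A floor such as $\pi_*$ is necessary, since no test can exclude a component of arbitrarily small weight.

**Definition 3** *Let $K\le\bar K\le\infty$ and $\alpha\le1/3$. The separation rate $\rho^{\rm loc}(K,\bar K)$ is the infimum of those $\rho$ for which some test of $H_1^{\rm loc}$ has level $\alpha$ over $\mathcal P_{\bar K}$ and power at least $1-\alpha$ at every model in $\mathcal P_K$ with $\rho_1^{\rm loc}\ge\rho$. The rate $\rho^{\rm glo}(K,\bar K)$ is defined in the same way.*

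Thus $\bar K$ is the analyst's bound on the order, and $\bar K=\infty$ means that no bound is assumed.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L_q$ norm. The coordinate vectors are $e_l$, and $W_1$ is the Wasserstein distance. The $r$th moment of a distribution $\nu$ is $m_r(\nu)$. In upper bounds, $C$ and $c$ depend only on $M$, while $C_K$ may also depend on $K$.

## 3 HYPOTHESIS TESTING WITHOUT A CONSISTENT MODEL SELECTOR

Define the Hermite polynomials $H_r(z;\tau)=E(z+\mathrm i\tau g)^r$, where $g\sim N(0,1)$. If $(T,Z)$ is centered Gaussian with $\operatorname{Var}Z=\tau^2$, then for every constant $\zeta$,
$$E\{(T+\zeta)^rH_r(Z;\tau)\}=r!\,\{\operatorname{Cov}(T,Z)\}^r. \tag{1}$$
This follows by comparing coefficients of $t^r$ in $E\{f(T)e^{tZ-t^2\tau^2/2}\}=Ef(T+t\operatorname{Cov}(T,Z))$.

With $Z=X^\top\Sigma^{-1}e_l$, equation (1) identifies every moment of $G_l$. However, $\Sigma^{-1}e_l$ cannot be estimated when $d\gg n$. We replace it by a vector that is required to work only for the *sample* covariance matrix. Rotation invariance of the design will show that this suffices for moments of every order.

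### 3.1 Data splitting method

Let $\mathcal L\subseteq\{1,\dots,d\}$ be the set of covariates to be tested, and put $L=\log(3|\mathcal L|/\alpha)$. Split the data into halves $\mathcal D_1$ and $\mathcal D_2$ of size $n_0=n/2$. Let $\widehat\Sigma_1$ and $\widehat\Sigma$ be the averages of $XX^\top$ over $\mathcal D_1$ and $\mathcal D_2$. The tuning constants $A_1$ and $A_2$ below are chosen sufficiently large, in that order, depending only on $M$.

The first half is used to estimate $B$. For each coordinate set $J$ with $|J|\le2s$, take a $1/4$-net of the unit sphere of $\mathbb R^J$ with at most $9^{|J|}$ points. Let $\mathcal N$ be the union of these nets. Arrange $\mathcal D_1$ in pairs $(X,Y),(X',Y')$. For $v\in\mathcal N$, let $\hat\gamma(v)$ be the average over pairs of
$$\tfrac14(Y^2-Y'^2)\{(v^\top X)^2-(v^\top X')^2\}, \tag{2}$$
with each term clipped to $[-1/\varepsilon,1/\varepsilon]$. Choose
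$$\widehat B\in\operatorname*{argmin}_{B'}\ \max_{v\in\mathcal N}\big|v^\top\widehat\Sigma_1B'\widehat\Sigma_1v-\hat\gamma(v)\big|. \tag{3}$$
Here $B'$ ranges over positive semidefinite matrices of trace at most $M^2$ that vanish outside an $s\times s$ principal block. Let $\widehat S$ index the block of $\widehat B$. Let $v_1,\dots,v_s$ be orthonormal eigenvectors of $\widehat B$ supported on $\widehat S$, in decreasing order of eigenvalue. We do not require $\widehat S$ to contain the active covariates.

Next, let $u_l$ be the shortest vector $u$ satisfying
$$u^\top\widehat\Sigma u\le2M,\qquad |\widehat\Sigma u-e_l|_\infty\le A_1\sqrt{\frac{\log d}{n}},\qquad |\widehat B^{1/2}(\widehat\Sigma u-e_l)|\le A_1\sqrt{\frac Ln}. \tag{4}$$
If there is no such vector, set $u_l=0$. Define
$$\hat m_r(u)=\frac1{n_0\,r!}\sum_{i\in\mathcal D_2}Y_i^r\,H_r\big(u^\top X_i;(u^\top\widehat\Sigma u)^{1/2}\big),\qquad \hat c_{lk}=\frac{\hat m_2(u_l+v_k)-\hat m_2(u_l-v_k)}4 .$$
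The thresholds are
$$h=A_2\big(\sqrt{L/n}+\varepsilon^{3/2}\big),\qquad t_r=(A_2r^2L)^rn^{-1/2},\qquad t'_k=A_2(k^2L^2n^{-1/2}+\varepsilon^2).$$

Call a distribution $\nu'$ on $[-2M^2,2M^2]$ *compatible* if $|m_r(\nu')-\hat m_r(u_l)|\le t_r$ for all $r\ge1$. When $\bar K<\infty$, we also require that it be supported on at most $\bar K$ points. The confidence set $\mathcal C_l$ consists of all distributions within $W_1$ distance $h$ of a compatible one.

**Algorithm 1**

**Step 1:** Split the data into $\mathcal D_1$ and $\mathcal D_2$.

**Step 2:** Compute $\widehat B$ from $\mathcal D_1$ by (3).

**Step 3:** For each $l\in\mathcal L$, obtain $u_l$ from (4).

**Step 4:** Reject $H_l^{\rm loc}$ if $\hat m_2(u_l)>h^2+t_2$, or if $|\hat c_{lk}|>t'_k$ for some $k\le s$.

**Step 5:** Reject $H_l^{\rm glo}$ if no $\nu\in\mathcal C_l$ has $\nu(\{0\})\ge\pi_*$.

**Theoretical Justification:**

**Theorem 1** *Assume (RC4). For every model in $\mathcal P_{\bar K}$, with probability at least $1-\alpha$, the following hold simultaneously for all $l\in\mathcal L$.*

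**(i) Family-wise error control:** *$G_l\in\mathcal C_l$, and no true null hypothesis is rejected.*

**(ii) Local power:** *$H_l^{\rm loc}$ is rejected if $\rho_l^{\rm loc}\ge C(Ln^{-1/4}+\varepsilon^{3/2})$.*

**(iii) Global power:** *If the model belongs to $\mathcal P_K$ with $K<\infty$, then*
$$\sup_{\nu\in\mathcal C_l}W_1(\nu,G_l)\le C_K\big(Ln^{-1/(4K)}+\varepsilon^{3/2}\big).$$
*When $\bar K=K$, the number $4K$ may be replaced by $4K-2$. The hypothesis $H_l^{\rm glo}$ is rejected if $\pi_*\rho_l^{\rm glo}$ exceeds this bound.*

**(iv) Adaptation:** *Suppose that $B$ has rank at most $K$ and that its nonzero eigenvalues are at least $\lambda\ge C\varepsilon$. Then $H_l^{\rm loc}$ is rejected if $\rho_l^{\rm loc}\ge C_K\lambda^{-1/2}(L^2n^{-1/2}+\varepsilon^2)$.*

With $\bar K=\infty$, the algorithm uses no information about the order. With $\mathcal L=\{1,\dots,d\}$ we have $L\le3\log d$, and part (i) remains valid for hypotheses selected from the data by any rule.

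### 3.2 Optimality

In the next theorem $\alpha$ and $\pi_*$ are fixed. Constants may depend on them, on $M$ and on the constant $\eta_0$ in (RC5). In parts (ii) and (iii), $K$ is finite and constants may also depend on $K$.

**Theorem 2** *Assume (RC4) and (RC5), and let $2\le K\le\bar K\le\infty$.*

**(i)** $\rho^{\rm loc}(K,\bar K)\asymp n^{-1/4}+(s\log d/n)^{3/4}$.

**(ii)** *For the global test,*
$$\rho^{\rm glo}(K,\bar K)\asymp\Big(\frac{s\log d}n\Big)^{3/4}+\begin{cases}n^{-1/(4K-2)},&\bar K=K,\\ n^{-1/(4K)},&\bar K>K.\end{cases}$$

**(iii)** *Restrict the alternatives in (i) to models in which all nonzero eigenvalues of $B$ are at least $\lambda$. The separation rate then has order*
$$\lambda^{-1/2}(n^{-1/2}+\varepsilon^2)\ \text{ if }\ C\varepsilon\le\lambda\le1,\qquad\quad n^{-1/4}+\varepsilon^{3/2}\ \text{ if }\ \lambda\le c\varepsilon .$$

*All the lower bounds hold already for Gaussian errors.*

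The exponent $3/4$ has a simple source. A sparse combination of the other covariates can have correlation of order $\varepsilon$ with the tested covariate without being noticed. Two components can also have unnoticed slopes of order $\pm\varepsilon^{1/2}$ on that combination, because a symmetric split is visible only at second order. Together these imitate slopes of order $\pm\varepsilon^{3/2}$ on the tested covariate. In linear regression the second factor is $\varepsilon$, which gives $\varepsilon^2$.

**Does validity for all mixtures cost power at well-conditioned ones?**

For the local test it costs at most a constant. When $\lambda\asymp1$, part (iii) gives the rate of linear regression, although the level is guaranteed over all of $\mathcal P_\infty$. The transition occurs at $\lambda\asymp\varepsilon$. If $s\log d\to\infty$ and $s\log d=o(n^{2/3})$, the rate jumps there by an unbounded factor.

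## 4 COMPUTATIONAL STRATEGIES AND THEIR LIMITS

Step 2 of Algorithm 1 searches over supports. Omitting it gives a local test that needs only one convex program and one sample average, and therefore runs in polynomial time.

**Algorithm 2** Run Algorithm 1 with $\widehat B=0$ and $h=A_2\varepsilon$, and omit the statistics $\hat c_{lk}$.

Whether the search can be avoided without loss depends on the following conjecture of Brennan and Bresler (2020, Conjecture 2.3). As usual in such reductions, algorithms may use real arithmetic and exact Gaussian sampling.

**Partite planted clique conjecture.** *Divide the vertices of an Erdős–Rényi graph with edge probability $1/2$ into $k$ known parts of size $m$. Suppose that $m$ is polynomial in $k$ and that $m\ge k^{1+\iota}$ for a fixed $\iota>0$. In the planted model, one uniformly chosen vertex from each part is joined into a clique. As $k\to\infty$, no randomized polynomial-time algorithm distinguishes the planted from the unplanted model with advantage bounded away from zero.*

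**Theorem 3** **(i)** *Algorithm 2 satisfies Theorem 1(i)–(iii) with $\varepsilon$ in place of $\varepsilon^{3/2}$.*

**(ii)** *Assume the conjecture. Let $s=\lfloor n^\gamma\rfloor$ and $d=\lfloor n^{\gamma'}\rfloor$, where $1/2<\gamma<1$ and $\gamma'>2\gamma$, and fix $\eta>0$. No polynomial-time test of $H_1^{\rm loc}$ or $H_1^{\rm glo}$ has, for all large $n$, both level $\alpha$ over $\mathcal P_2$ and power $1-\alpha$ at every model in $\mathcal P_2$ with effect size at least $n^{-\eta}\varepsilon$.*

For $\gamma\le1/2$, the local test of Algorithm 2 is minimax up to a logarithmic factor. For $\gamma>1/2$ it is optimal in polynomial time up to $n^{o(1)}$, under the conjecture, but polynomially worse than Algorithm 1. At $s=n^{2/3}$, for example, the two rates are $n^{-1/6}$ and $n^{-1/4}$ up to logarithms.

## 5 SUMMARY AND CONCLUSION

Significance tests in sparse mixtures of linear regressions do not require recovery of the active covariates, the components or their number. Ignorance of the active covariates adds a term of exact order $(s\log d/n)^{3/4}$ to the smallest detectable effect. Ignorance of the order costs nothing for the local test, and changes $4K-2$ to $4K$ for the global test.

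The procedures need the bounds $s$ and $M$, and we have not computed practical values for their constants. The rates are exact for a bounded number of tested covariates, and within logarithmic factors when all covariates are tested. Some restriction on the design is necessary: Remark 1 in Appendix B shows that the exponent $3/4$ fails when $X$ may be a mixture of two Gaussians. The rates for general designs, and for Binomial or Poisson components, remain open.

## APPENDIX A: REGULARITY CONDITIONS

Fix $M\ge2$.

**(RC1)** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/M,M]$.

**(RC2)** Almost surely, $|b|\le M$ and $b$ is supported on a fixed unknown set $S$ with $|S|\le s$.

**(RC3)** $\|\zeta\|_q\le M\sqrt q$ for all $q\ge1$.

**(RC4)** $1/d\le\alpha\le1/3$, $1\le s\le d$, and $\varepsilon\le c_0$ for a sufficiently small $c_0=c_0(M)$.

**(RC5)** $3\le s\le d^{1/2-\eta_0}$ for a fixed $\eta_0>0$, and $d$ exceeds a constant depending on $\eta_0$.

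Condition (RC5) is used only for lower bounds, and is the sparsity range of Cai and Guo (2017). Besides standard moment and Bernstein inequalities, we use four facts.

**(F1)** For either half of the data, with probability at least $1-d^{-5}$, every principal block of the sample covariance of size at most $3s$ is within $C\varepsilon$ of the corresponding block of $\Sigma$ in operator norm. This is Vershynin (2018, Theorem 4.6.1) with a union bound. By (RC4), these blocks then have eigenvalues in $[1/(2M),2M]$.

**(F2)** Let $O$ be Haar distributed on $SO(n_0)$ with $n_0\ge3$, and let $F$ be a smooth function of its entries. For $q\ge2$,
$$\|F(O)-EF(O)\|_q\le C\sqrt{q/n_0}\,\big\|\,|\nabla F(O)|\,\big\|_q .$$
This follows from the logarithmic Sobolev inequality on $SO(n_0)$ (Meckes, 2019, Theorem 5.16) and the moment bound of Aida and Stroock (1994).

**(F3)** Let $\nu,\nu'$ be distributions on $[-1,1]$, with $\nu$ supported on at most $K$ points. If their first $2K$ moments differ by at most $t$, then $W_1(\nu,\nu')\le CKt^{1/(2K)}$. If both are supported on at most $K$ points, the same holds with $2K-1$ in place of $2K$ (Wu and Yang, 2020, Propositions 1 and 2).

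**(F4)** If $J,J'$ are independent uniform $k$-subsets of a set of size $D$, then $Ex^{|J\cap J'|}\le\exp\{(x-1)k^2/D\}$ for $x\ge1$. This follows from Hoeffding (1963, Theorem 4).

## APPENDIX B: PROOFS

Three lemmas precede the proof of Theorem 1.

**Lemma 1** *With probability at least $1-d^{-3}$, we have $\|\widehat B-B\|\le C\varepsilon$.*

**Proof of Lemma 1.** By (1) with $r=2$, the variable (2) has mean
$$\tfrac12\operatorname{Cov}\{Y^2,(v^\top X)^2\}=v^\top\Sigma B\Sigma v.$$
Its second moment is at most $C$, so clipping changes its mean by at most $C\varepsilon$. Apply Bernstein's inequality with exponent $12s\log d=12n\varepsilon^2$. Since $|\mathcal N|\le d^{7s}$, with probability at least $1-2d^{-5}$,
$$\max_{v\in\mathcal N}|\hat\gamma(v)-v^\top\Sigma B\Sigma v|\le C\varepsilon .$$

On the event in (F1), the restriction of $(\widehat\Sigma_1-\Sigma)v$ to $S$ has norm at most $C\varepsilon$ for every $v\in\mathcal N$. The criterion in (3) is therefore at most $C\varepsilon$ at $B$, and hence also at $\widehat B$.

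Put $J=S\cup\widehat S$. The quadratic form of $(\widehat\Sigma_1)_{JJ}(\widehat B-B)_{JJ}(\widehat\Sigma_1)_{JJ}$ is bounded by $C\varepsilon$ on a $1/4$-net, so its operator norm is at most $2C\varepsilon$. The result follows because $\|\{(\widehat\Sigma_1)_{JJ}\}^{-1}\|\le2M$. ■

**Lemma 2** *There is an event $\mathcal E$, determined by $(\mathcal D_1,\widehat\Sigma)$ and of probability at least $1-5\alpha/9$, on which the bounds in Lemma 1 and (F1) hold and (4) is feasible for all $l\in\mathcal L$. On $\mathcal E$, the vectors $\delta_l=\widehat\Sigma u_l-e_l$ satisfy*
$$\delta_l^\top B\delta_l\le C(L/n+\varepsilon^3),\qquad \max_{k\le s}|v_k^\top\widehat\Sigma B\delta_l|\le C\big(\sqrt{L/n}+\varepsilon^2\big). \tag{5}$$

**Proof of Lemma 2.** We show that $u^*=\Sigma^{-1}e_l$ is feasible. Since $\operatorname{Var}(X^\top u^*)\le M$, the first constraint fails with probability at most $e^{-cn}\le d^{-6}$.

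Let $\delta^*=\widehat\Sigma u^*-e_l$. For a fixed unit vector $v$, the variable $v^\top\delta^*$ is an average of independent centered subexponential variables. Hence $\|v^\top\delta^*\|_q\le C\sqrt{q/n}$ for $2\le q\le n$. By Markov's inequality with $q=7\log d$, the second constraint holds for all $l$ with probability at least $1-d^{-5}$.

Condition on $\mathcal D_1$, and let $\hat\lambda_k$ be the eigenvalues of $\widehat B$. Their sum is at most $M^2$, so
$$\|\delta^{*\top}\widehat B\delta^*\|_{L/2}\le\sum_k\hat\lambda_k\|v_k^\top\delta^*\|_L^2\le CL/n .$$
The third constraint thus fails with probability at most $e^{-L}$ for each $l$. The total failure probability is at most $2d^{-3}+|\mathcal L|e^{-L}\le5\alpha/9$.

Now work on $\mathcal E$ and put $J=S\cup\widehat S$. The second constraint gives $|(\delta_l)_J|\le C\varepsilon$. Therefore
$$\delta_l^\top B\delta_l\le|\widehat B^{1/2}\delta_l|^2+\|\widehat B-B\|\,|(\delta_l)_J|^2\le C(L/n+\varepsilon^3).$$
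Similarly, $|B\delta_l|\le M|\widehat B^{1/2}\delta_l|+C\varepsilon^2$. Both $B\delta_l$ and $v_k$ are supported on $J$, so (F1) gives the second bound in (5). ■

The next lemma shows that, given $\widehat\Sigma$, identity (1) holds approximately with $\widehat\Sigma$ in the role of the true covariance matrix. The error does not depend on $d$, $s$ or $K$.

**Lemma 3** *Condition on a value of $(\mathcal D_1,\widehat\Sigma)$ for which the bound in (F1) holds. Let $u$ be determined by this value and satisfy $u^\top\widehat\Sigma u\le8M$. Let $\nu_u$ be the distribution of $u^\top\widehat\Sigma b$, with only $b$ random. Then, for $r\ge1$ and $q\ge2$,*
$$\|\hat m_r(u)-m_r(\nu_u)\|_q\le(Crq)^rn^{-1/2}.$$

**Proof of Lemma 3.** Let $\mathbf X$ be the $n_0\times d$ design matrix of $\mathcal D_2$, and let $O$ be an independent Haar element of $SO(n_0)$. The matrix $O\mathbf X$ has the same distribution and the same Gram matrix as $\mathbf X$. Both are independent of $\mathcal D_1$ and of the pairs $(b_i,\zeta_i)$. We may therefore take the design to be $O\mathbf X$ and hold $\mathbf X$ fixed.

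Let $\omega_i$ be $\sqrt{n_0}$ times the $i$th row of $O$. It is uniform on the sphere of radius $\sqrt{n_0}$. Put
$$\mathbf a=\mathbf Xu/\sqrt{n_0},\qquad \mathbf c_i=\mathbf Xb_i/\sqrt{n_0},\qquad \tau=|\mathbf a|.$$
Then $|\mathbf a|,|\mathbf c_i|\le C$ and $\mathbf a^\top\mathbf c_i=u^\top\widehat\Sigma b_i$. Moreover,
$$\hat m_r(u)=F(O):=\frac1{n_0}\sum_i\phi_i(\omega_i),\qquad \phi_i(\omega)=\frac1{r!}E_g\{(\mathbf c_i^\top\omega+\zeta_i)^r(\mathbf a^\top\omega+\mathrm i\tau g)^r\}.$$
Linear forms on this sphere are subgaussian. Hence
$$\Lambda_i=|\mathbf c_i^\top\omega_i|+|\zeta_i|+|\mathbf a^\top\omega_i|+\tau|g|$$
satisfies $\|\Lambda_i\|_p\le C\sqrt p$ for all $p\ge1$.

**Step 1: (Fluctuation in $O$).** We have $|\nabla\phi_i(\omega_i)|\le CrE_g\Lambda_i^{2r-1}/r!$. Since $r^r\le e^rr!$, its $L_q$ norm is at most $C^rq^{r-1/2}$. Also,
$$|\nabla F|^2=\frac1{n_0}\sum_i|\nabla\phi_i(\omega_i)|^2.$$
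Apply (F2) conditionally on the pairs $(b_i,\zeta_i)$, integrate over them, and use the triangle inequality in $L_{q/2}$. This gives $\|F-E_OF\|_q\le(Cq)^rn^{-1/2}$.

**Step 2: (From the sphere to a Gaussian).** Let $R>0$ be independent of everything else, with $n_0R^2\sim\chi^2_{n_0}$. Then $R\omega_i$ is standard Gaussian, and (1) gives
$$E_{O,R}\,\phi_i(R\omega_i)=(u^\top\widehat\Sigma b_i)^r.$$
Differentiation along the ray yields
$$|\phi_i(R\omega_i)-\phi_i(\omega_i)|\le r|R-1|(1+R)^{2r}E_g\Lambda_i^{2r}/r! .$$
Since $\|R-1\|_2\le\sqrt{2/n_0}$ and $\|R\|_p\le C\sqrt p$, we have $E\{|R-1|(1+R)^{2r}\}\le(Cr)^rn^{-1/2}$. Consequently,
$$\Big\|E_OF-\frac1{n_0}\sum_i(u^\top\widehat\Sigma b_i)^r\Big\|_q\le(Crq)^rn^{-1/2}.$$

**Step 3: (Fluctuation in the slopes).** The variables $(u^\top\widehat\Sigma b_i)^r$ are independent, are bounded by $C^r$ and have mean $m_r(\nu_u)$. Their average is within $C^r\sqrt{q/n}$ of this mean in $L_q$. Adding the three bounds proves the lemma. ■

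**Proof of Theorem 1.** On $\mathcal E$, apply Lemma 3 and Markov's inequality to $\hat m_r(u_l)$ with $q=L+r$, and to $\hat m_2(u_l\pm v_k)$ with $q=L+2k$. The conditional probability that some deviation exceeds $e$ times its $L_q$ bound is at most
$$|\mathcal L|e^{-L}\Big(\sum_{r\ge1}e^{-r}+2\sum_{k\ge1}e^{-2k}\Big)<\alpha/3 .$$
Write $\nu_l=\nu_{u_l}$, the distribution of $(e_l+\delta_l)^\top b$. By polarization, $\hat c_{lk}$ estimates $v_k^\top\widehat\Sigma B(e_l+\delta_l)$. Together with (5), this shows that with probability at least $1-\alpha$,
$$\|\delta_l^\top b\|_2\le h,\qquad |\hat m_r(u_l)-m_r(\nu_l)|\le t_r,\qquad |\hat c_{lk}-v_k^\top\widehat\Sigma Be_l|\le t'_k \tag{6}$$
for all $l\in\mathcal L$, $r\ge1$ and $k\le s$. The first norm is over $b$ only. We work on this event.

**(i)** By the Cauchy–Schwarz inequality, $\nu_l$ is supported on $[-2M^2,2M^2]$. It has no more support points than the law of $b$, so it is compatible. Also $W_1(\nu_l,G_l)\le h$. Thus $G_l\in\mathcal C_l$, and a true $H_l^{\rm glo}$ is not rejected. Under $H_l^{\rm loc}$ we have $Be_l=0$ and $m_2(\nu_l)\le h^2$, so Step 4 does not reject.

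**(ii)** We have $m_2(\nu_l)^{1/2}\ge\rho_l^{\rm loc}-h$. Step 4 therefore rejects when $\rho_l^{\rm loc}>2h+\sqrt{2t_2}$. This threshold is at most $C(Ln^{-1/4}+\varepsilon^{3/2})$.

**(iii)** The first $2K$ moments of any compatible $\nu'$ are within $2t_{2K}$ of those of $\nu_l$. After rescaling, (F3) gives $W_1(\nu',\nu_l)\le C_KLn^{-1/(4K)}$. If $\bar K=K$, use the first $2K-1$ moments instead. Passing to $\mathcal C_l$ and $G_l$ adds at most $2h$. Finally, any $\nu$ with $\nu(\{0\})\ge\pi_*$ has $W_1(\nu,G_l)\ge\pi_*\rho_l^{\rm glo}$.

**(iv)** Let $w=Be_l$, so that $|w|\ge\sqrt\lambda\,\rho_l^{\rm loc}$. Let $\Pi$ project onto the span of the $v_k$ with $k\le\operatorname{rank}B$. Weyl's inequality gives $\|(I-\Pi)B\|\le2\|\widehat B-B\|$. We can write $w=By$ with $|y|\le|w|/\lambda$. Hence, when $\lambda/\varepsilon$ exceeds a large constant,
$$|(I-\Pi)w|\le|w|/(8M^2).$$
By (F1),
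$$(\Pi w)^\top\widehat\Sigma w\ge\frac{|w|^2}{2M}-2M|w|\,|(I-\Pi)w|\ge\frac{|w|^2}{4M}.$$
Thus $|v_k^\top\widehat\Sigma w|\ge|w|/(4M\sqrt K)$ for some $k\le K$. By (6), Step 4 rejects once this quantity exceeds $2t'_K$. ■

We turn to the lower bounds. As in Cai and Guo (2017), one sparse direction is hidden in both the design and the response.

Write $X=(U,V,W)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Let $U,V,N,N'$ be standard normal and let $\xi$ be a uniform sign, all independent. For $\rho,\kappa\in[0,1]$, put
$$Y=\xi(\rho U+\kappa V)+N .$$
Let $Q_{\rho,\kappa}$ be the law of $(X,Y)$ when $W$ is an independent standard normal vector.

For a unit vector $v\in\mathbb R^{d-2}$ and $a,\Delta\in[0,1/2]$, obtain $P_v$ from $Q_{\rho,\kappa}$ by replacing the coordinate $v^\top W$ with
$$T=aU+\Delta\xi N+(1-a^2-\Delta^2)^{1/2}N' .$$
Under $P_v$, the vector $X$ is Gaussian and independent of $\xi$, with covariance eigenvalues in $[1-a,1+a]$. The regression of $\xi N$ on $X$ is $\Delta'(T-aU)$, where $\Delta'=\Delta/(1-a^2)$. Thus $P_v$ is a two-component Gaussian FMR with slopes
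$$\pm(\rho-a\Delta',\ \kappa,\ \Delta'v). \tag{7}$$
Let $\bar P$ be the average of $P_v^{\otimes n}$ over $v=\mathbf 1_J/\sqrt{s-2}$, where $J$ is a uniform set of $s-2$ coordinates. All these models belong to $\mathcal P_2$.

**Lemma 4** *Under (RC5) there is $c_1>0$ such that $a+\Delta(\rho+\kappa)+\Delta^2\le c_1\varepsilon$ implies $\operatorname{TV}(\bar P,Q_{\rho,\kappa}^{\otimes n})\le1/10$.*

**Proof of Lemma 4.** Let $h_k$ be the orthonormal Hermite polynomials, and write $Q=Q_{\rho,\kappa}$. The triple $(U,V,Y)$ has the same law under $P_v$ and $Q$. Hence
$$\frac{dP_v}{dQ}=\sum_{k\ge0}f_k(U,V,Y)\,h_k(v^\top W),\qquad f_k=E\{h_k(T)\mid U,V,Y\}.$$
Put $\sigma^2=a^2+\Delta^2\le1/2$. Given $(U,V,Y,\xi)$, the mean of $h_k(T)$ is $\sigma^kh_k\{(aU+\Delta\xi N)/\sigma\}$. Jensen's inequality gives $Ef_k^2\le\sigma^{2k}$.

The first coefficient is smaller. Let $\mu=\rho U+\kappa V$. Then $\xi N=\xi Y-\mu$ and $E(\xi\mid U,V,Y)=\tanh(\mu Y)$, so
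$$f_1=aU+\Delta\{Y\tanh(\mu Y)-\mu\},\qquad |f_1|\le a|U|+\Delta|\mu|(1+Y^2).$$
Therefore $Ef_1^2+2\sigma^4\le Cc_1^2\varepsilon^2$. For $x=v^\top v'=|J\cap J'|/(s-2)\in[0,1]$, it follows that
$$E_Q\Big(\frac{dP_v}{dQ}\frac{dP_{v'}}{dQ}\Big)=\sum_{k\ge0}x^kEf_k^2\le1+Cc_1^2\varepsilon^2x .$$
For small $c_1$, the $n$th power of this bound is at most $d^{\eta_0|J\cap J'|}$. By (F4),
$$1+\chi^2(\bar P\,\|\,Q^{\otimes n})\le\exp\{d^{\eta_0}s^2/(d-2)\}\le\exp(3d^{-\eta_0}).$$
This proves the lemma for large $d$. ■

**Proof of Theorem 2.** The upper bounds follow from Theorem 1 with $\mathcal L=\{1\}$. For the lower bounds we treat the two terms of each rate separately. Since $\alpha\le1/3$, it suffices to find a mixture of null laws and a mixture of alternative laws whose total variation distance is less than $1/3$.

**Step 1: (The terms $\varepsilon^{3/2}$ and $\varepsilon^2/\sqrt\lambda$).** Set $\rho=a\Delta'$. By (7), every $P_v$ satisfies both null hypotheses. Under $Q_{\rho,\kappa}$ both effect sizes equal $\rho$, and the only nonzero eigenvalue of $B$ is $\rho^2+\kappa^2$.

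For a small constant $c$, Lemma 4 applies with
$$(a,\Delta,\kappa)=(c\varepsilon,\ c\sqrt\varepsilon,\ 0),$$
which gives $\rho\asymp\varepsilon^{3/2}$. For $\varepsilon\le\lambda\le1$ it also applies with
$$(a,\Delta,\kappa)=(c\varepsilon,\ c\varepsilon/\sqrt\lambda,\ \sqrt\lambda),$$
which gives $\rho\asymp\varepsilon^2/\sqrt\lambda$.

**Step 2: (The terms $n^{-1/4}$ and $(n\lambda)^{-1/2}$).** Let $\varphi$ be the standard normal density. Under $Q_{\rho,\kappa}$, the density of $Y$ given $X$ is
$$\varphi(y)e^{-\theta/2}\cosh(\sqrt\theta\,y),\qquad \theta=(\rho U+\kappa V)^2.$$
Its score in $\theta$ is at most $(1+y^2)/2$ in absolute value. The squared Hellinger distance between the densities at $\theta$ and $\theta'$ is therefore at most $C(\theta-\theta')^2(1+\theta+\theta')^2$. Taking $\theta'=\kappa^2V^2$ and averaging over $X$, we obtain
$$\operatorname{TV}(Q_{\rho,\kappa}^{\otimes n},Q_{0,\kappa}^{\otimes n})\le C\sqrt n\,(\rho^2+\rho\kappa).$$
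This is at most $1/10$ for $(\rho,\kappa)=(cn^{-1/4},0)$. The same holds for $(\rho,\kappa)=(c(n\lambda)^{-1/2},\sqrt\lambda)$ when $\lambda\ge\varepsilon\ge n^{-1/2}$. With Step 1, this proves part (i) and the first case of part (iii).

**Step 3: (Small $\lambda$).** Take either alternative $Q_{\rho,0}$ from Steps 1 and 2, so that $\rho\le\sqrt\varepsilon$. Replace it by $\bar P$ with the same $\rho$, with $a=\kappa=0$ and with $\Delta=c\sqrt\varepsilon$. By (7), the effect size is unchanged and the nonzero eigenvalue of $B$ is at least $c^2\varepsilon$. By Lemma 4, the replacement adds at most $1/10$ to the total variation distance. This completes part (iii).

**Step 4: (The terms depending on $K$).** We construct distributions $\nu_0,\nu_1$ on $[-2,2]$ whose moments of order less than $r$ agree. In both cases below, $\nu_0$ is supported in $[0,1]$ and has mass $\pi_*$ at zero.

- If $\bar K>K$, let $r=2K$. Give $\nu_0$ exactly $K+1$ atoms, and let $\nu_1$ be its $K$-point Gauss quadrature.
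- If $\bar K=K$, let $r=2K-1$ and give $\nu_0$ exactly $K$ atoms. The map from the atoms and weights to the first $2K-1$ moments has a nonsingular Jacobian, by the confluent Vandermonde determinant. The inverse function theorem provides a nearby $K$-atom distribution $\nu_1$ for which only the last of these moments changes.

The nonzero signed measure $\nu_1-\nu_0$ annihilates all polynomials of degree less than $r$, so it has at least $r+1$ atoms. The two supports have $r+1$ points in total and must therefore be disjoint. In particular, $\nu_1$ has no atom at zero.

For $\rho\le1/4$, define the model $R_i$ by drawing $t\sim\nu_i$ and setting
$$X\sim N(0,I),\qquad Y=\rho tU+(1-\rho^2t^2)^{1/2}N .$$
By Mehler's formula, its density relative to the standard Gaussian law is $\sum_k\rho^km_k(\nu_i)h_k(U)h_k(Y)$. For $i=0$ this density is at least $\pi_*$, because of the atom at zero. Hence
$$\chi^2(R_1\|R_0)\le\pi_*^{-1}\sum_{k\ge r}\rho^{2k}\{m_k(\nu_1)-m_k(\nu_0)\}^2\le C_K\rho^{2r}.$$
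Take $\rho=cn^{-1/(2r)}$. Then $R_0$ is a global null in $\mathcal P_{\bar K}$, while $R_1\in\mathcal P_K$ has effect size of order $\rho$. Their $n$-fold products are within $1/10$ in total variation. With Step 1, this proves part (ii). ■

**Remark 1.** Take $\kappa=0$, introduce a second independent sign $\xi'$, and replace $U$ by $\xi'U$ in the formulas for $Y$ and $T$. The design is then a mixture of two Gaussians, and $\rho=a\Delta'$ still gives a null model. Reversing both signs shows that $f_1=0$. The proof of Lemma 4 now needs only $a^2+\Delta^2\le c\varepsilon$, so effects of order $\varepsilon$ are undetectable over such designs.

**Proof of Theorem 3.** **(i)** With $\widehat B=0$, Lemma 1 is not needed. The second constraint in (4) gives
$$\delta_l^\top B\delta_l\le M^2s|\delta_l|_\infty^2\le C\varepsilon^2.$$
The proof of Theorem 1(i)–(iii) then applies with the new value of $h$.

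**(ii)** We map an unplanted graph to an alternative and a planted graph to a mixture of nulls. Step 2 below follows Ma and Wu (2015). Step 3 adapts the Bernoulli rotations of Brennan and Bresler (2020).

Choose $\iota>0$ with $3\iota\gamma<\eta$ and $(2+\iota)\gamma<\gamma'$. Set
$$m=\lceil s^{1+\iota}\rceil,\qquad \theta=s^{-2\iota},\qquad a=s^{-\iota}\sqrt{s/n},\qquad \rho=\frac{a\theta}{1+\theta},$$
and let $n_1=\lceil n/m\rceil$ and $D=d-1$. For large $n$ we have $\rho\ge n^{-\eta}\varepsilon$, $n_1\le s$ and $D\ge4sm$. Start from a graph with $2s$ parts of size $m$. The reduction returns arbitrary data if a step cannot be carried out, which will have probability $o(1)$.

**Step 1: (Creating one known planted row).** Take the adjacency submatrix whose columns are the first $s$ parts and whose rows are $n_1$ other parts. Draw a vector $x$ of $D$ fair bits. Place the $sm$ columns at uniformly chosen distinct positions where $x$ equals one. Fill the other columns with fair bits, and append $x$ as row zero.

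For an unplanted graph, all entries are independent fair bits, up to $o(1)$ in total variation. For a planted graph, let $J$ be the positions of the $s$ clique columns. Each block of $m$ rows has one uniformly chosen row that equals one on $J$, and its remaining entries are fair bits.

Compare the law of $(x,J)$ with the law in which $J$ is uniform and $x$ equals one on $J$ and is fair elsewhere. Under both laws, $J$ given $x$ is a uniform $s$-subset of the ones of $x$. By (F4), the chi-squared divergence of the second marginal of $x$ from the first is
$$E2^{|J\cap J'|}-1\le e^{s^2/D}-1=o(1).$$
We may therefore treat row zero as one more planted row.

**Step 2: (From bits to Gaussians).** Put $\mu=1/\log n$ and $\psi(y)=\min\{1,\frac12e^{\mu y-\mu^2/2}\}$. Independently replace each one by a draw from the density proportional to $\psi\varphi$, and each zero by a draw from the density proportional to $(1-\psi)\varphi$. Both can be sampled by rejection.

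We have $2\psi(y)\varphi(y)=\varphi(y-\mu)$ for $y\le(\log2)/\mu$. Hence a one becomes $N(\mu,1)$ and a fair bit becomes $N(0,1)$, each up to $O(e^{-c\log^2n})$ in total variation.

Up to a total error $o(1)$, the resulting matrix $\mathbf G$ is standard Gaussian in the unplanted case. In the planted case it has the additional mean $\mu\sqrt s\,\chi v^\top$. Here $v=\mathbf 1_J/\sqrt s$, and $\chi$ indicates row zero and the planted row of each block.

**Step 3: (Generating the sample).** Let $U,N\sim N(0,1)$, $g\sim N(0,\theta)$ and a uniform sign $\xi$ be independent. Put
$$Y=\xi(\rho U+g)+N,\qquad \Theta=aU+g .$$
Given $(U,Y,\xi)$, the variable $g$ is normal with mean $\theta(\xi Y-\rho U)/(1+\theta)$ and variance $\theta/(1+\theta)$. Also $E(\xi\mid U,Y)=\tanh\{\rho UY/(1+\theta)\}$. Thus the conditional law of $\Theta$ given $(U,Y)$ is an explicit mixture of two normals. Its mean satisfies $|\bar\Theta|\le a|U|(2+Y^2)$, and its centered subgaussian norm is at most $C(\sqrt\theta+\theta|Y|)$.

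Draw $n$ independent pairs $(U_i,Y_i)$. For each row $j$ in block $\lceil i/m\rceil$, independently draw $\Theta_{ij}$ from the conditional law given $(U_i,Y_i)$. Define an $n\times(1+n_1m)$ matrix $\mathbf A$ by
$$\mu\sqrt s\,A_{i0}=\bar\Theta_i,\qquad \mu\sqrt s\,A_{ij}=\Theta_{ij}-\bar\Theta_i\quad\text{for } j\text{ in block }\lceil i/m\rceil,$$
with all other entries zero.

Column zero of $\mu\sqrt s\,\mathbf A$ has norm $O_p(a\sqrt n)=O_p(s^{1/2-\iota})$. The remaining columns form a block diagonal matrix. With probability tending to one, $\max_i|Y_i|\le\theta^{-1/2}$. Conditionally on such pairs $(U_i,Y_i)$, the blocks have independent centered entries of subgaussian norm at most $C\sqrt\theta$.

By Vershynin (2018, Theorem 4.4.5), each block has norm at most $C\sqrt{\theta m}=O(s^{(1-\iota)/2})$, except with probability $2e^{-m}$. Both norm bounds are $o(\mu\sqrt s)$, so $\|\mathbf A\|\le1$ with probability tending to one.

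With an independent standard Gaussian matrix $\mathbf G'$, set
$$\mathbf W=\mathbf A\mathbf G+(I-\mathbf A\mathbf A^\top)^{1/2}\mathbf G'.$$
Output $X_i=(U_i,W_i)$ and $Y_i$, where $W_i$ is the $i$th row of $\mathbf W$.

**Step 4: (The output laws).** Given the pairs $(U_i,Y_i)$ and the draws $\Theta_{ij}$, the noise in $\mathbf W$ is standard Gaussian. In the unplanted case we therefore obtain $X\sim N(0,I)$, slopes $\pm\rho e_1$ and independent $N(0,1+\theta)$ errors. This is an alternative with both effect sizes equal to $\rho$.

In the planted case, $W_i=\Theta_{i,j(i)}v+Z_i$, where $j(i)$ is the planted row of block $\lceil i/m\rceil$ and the $Z_i$ are independent standard normal vectors. The triples $(U_i,Y_i,\Theta_{i,j(i)})$ are independent copies of $(U,Y,\Theta)$. Given $v$, the output is thus an independent sample from the model with
$$W=(aU+g)v+Z .$$
Here $X$ is Gaussian and independent of $\xi$, and its covariance eigenvalues tend to one. The regression of $g$ on $X$ is $\theta(v^\top W-aU)/(1+\theta)$. By the choice of $\rho$, the coefficient of $U$ cancels, and
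$$Y=\xi\,\frac{\theta}{1+\theta}\,v^\top W+\zeta,$$
where $\zeta$ is an independent normal error of variance at most two. This model lies in $\mathcal P_2$ and satisfies both null hypotheses.

A test with the stated level and power would therefore detect the planted clique with advantage $1-2\alpha-o(1)$, contrary to the conjecture. ■

## References

Aida, S. and D. Stroock (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters 1*, 75–86.

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics 20*, 1970–1984.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *Proceedings of Machine Learning Research 125*, 648–847. Numbering as in arXiv:2005.08099.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics 45*, 615–646.

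Chen, J. (1995). Optimal rate of convergence for finite mixture models. *The Annals of Statistics 23*, 221–233.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics 51*, 62–95.

Eftekhari, H., M. Banerjee, and Y. Ritov (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research 22*.

Fan, J., H. Liu, Z. Wang, and Z. Yang (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics 46*, 2844–2870.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Huang, D. and L. Janson (2020). Relaxing the assumptions of knockoffs by conditioning. *The Annals of Statistics 48*, 3021–3042.

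Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*, 1025–1038.

Khalili, A., P. Liu, H. Nguyen, and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Khalili, A. and A. N. Vidyashankar (2018). Hypothesis testing in finite mixture of regressions: Sparsity and model selection uncertainty. *The Canadian Journal of Statistics 46*, 429–457.

Li, Y., Z. Zheng, J. Zhou, and Z. Zhu (2021). High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics 43*, 1089–1116.

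Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *Test 19*, 209–256.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., Q. Gu, Y. Ning, and H. Liu (2015). High dimensional EM algorithm: Statistical optimization and asymptotic normality. *Advances in Neural Information Processing Systems 28*.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.

Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.

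Zhang, L., R. Ma, T. T. Cai, and H. Li (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
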